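# Condensation onto weighted block designs in maximum entropy networks for context-dependent computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hruza and Ostojic proposed to infer the connectivity of a gain-modulated linear network from a $K$-context selection task by maximizing entropy at a fixed weight scale $c$. They solved this problem for two contexts with binary gains, and for large $K$ by a saddle-point approximation which, for continuous gains, requires $c>24K$. We solve it for every $K\ge3$ and every $c$, with binary or continuous gains. The constraints are feasible exactly above an explicit scale $c_K<4$. For continuous gains there is a single further threshold $c_K^*\sim24K$, below which no maximum entropy distribution exists.

To find what replaces it, we sample uniformly among networks of width $N$ that satisfy the constraints exactly. For continuous gains, fixed $K\ge 3$, $c_K<c<c_K^*$ and $N\to\infty$, a deterministic finite number of neurons acquire weights of order $\sqrt N$. Their gains become binary and form a weighted block design with the fewest possible blocks. This number equals $K$ if and only if a Hadamard matrix of order $K+1$ exists, and the gains then encode a uniformly random normalized Hadamard matrix. We also derive the large-$K$ limit for binary gains at fixed $c>4$, which differs from the saddle-point prediction.

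## Significance Statement

The most random network that performs a task might be expected to spread the computation over many independent neurons. In a linear model of context-dependent selection with continuous gains and at least three contexts, we prove that this expectation fails below a critical weight scale. A few neurons then take over a finite share of the task and divide the contexts among themselves in an exact combinatorial pattern. No learning rule or sparsity penalty is involved.

## 1 Introduction

A task fixes a few statistics of a network's weights and leaves the others undetermined. Hruza and Ostojic [1] remove this freedom by selecting the single-neuron distribution of largest entropy. For context-dependent input selection they obtain a mixture of Gaussian populations, indexed by the pattern of gains across contexts. They determine its parameters analytically for $K=2$ contexts with binary gains, and for large $K$ by a saddle-point approximation.

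Their large-$K$ solution requires the product $c$ of the input and output weight variances to exceed $4$ for binary gains and $24K$ for continuous gains. Below $24K$ their continuous-gain formula gives complex probabilities, and they exclude this range. Continuous gains can approximate binary ones, however, so the task remains solvable there. What do typical solutions look like?

We answer this question for every $K\ge3$. Theorem 1 solves the entropy problem at all weight scales. Theorem 2 corrects the large-$K$ limit for binary gains. Theorem 3 shows that continuous gains have exactly one transition, locates it at finite $K$, and identifies $24K$ as its asymptotic position. Our main result, Theorem 4, describes wide networks that satisfy the constraints exactly, on both sides of the transition. Below it, they consist of a Gaussian mixture and finitely many giant neurons, whose number, weights and gains we characterize.

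Neurons with exceptionally large weights have been found in Bayesian networks by statistical-physics methods and sampling [2, 3]. Condensation on a single site is known for sums under several constraints [4, 5]. In the present model several neurons must condense together, and the task forces them to form a block design.

## 2 Maximum entropy networks for input selection

We use the model of [1]. Neuron $i$ has an output weight $w_i\in\mathbb R$, input weights $I_i\in\mathbb R^K$ and gains $D_i\in\mathcal D$. Gains are either *binary*, $\mathcal D=\{0,1\}^K$, or *continuous*, $\mathcal D=[0,1]^K$. We write $\mu$ for the uniform probability measure on $\mathcal D$. Given a stimulus $u\in\mathbb R^K$ in context $a$, the network outputs $N^{-1}\sum_iw_iD_{ia}I_i^Tu$, and the target is $u_a$.

The weight variances are fixed at $\sigma_w^2$ and $\sigma_I^2$. After replacing $(w,I)$ by $(w/\sigma_w,\sigma_wI)$, the constraints involve only $c=\sigma_w^2\sigma_I^2$:

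$$
\mathbb E[wID^T]=\mathrm{Id},\qquad \mathbb E[w^2]=1,\qquad \mathbb E[I_a^2]=c\quad(1\le a\le K).\tag{1}
$$

A probability density $p$ with respect to $dw\,dI\,d\mu$ is *admissible* if it satisfies (1). The problem is to maximize $H(p)=-\int p\log p$ over admissible densities.

Throughout, $K\ge3$ and $k=\lceil K/2\rceil$. Let $\mathcal B$ be the set of binary vectors with exactly $k$ ones, and $\nu_{\mathcal B}$ the uniform law on $\mathcal B$. For a probability measure $\nu$ and a positive definite matrix $S$, put

$$
M(\nu)=\int DD^Td\nu,\qquad M_{\mathcal B}=M(\nu_{\mathcal B}),\qquad T(S)=K^{-1}\operatorname{tr}S^{-1}.
$$

*Invariant* always means invariant under permutations of the $K$ contexts.

## 3 Maximum entropy distribution

Define

$$
c_K=T(M_{\mathcal B})=\begin{cases}4K^2/(K+1)^2,&K\text{ odd},\\ 4(K^2-2K+2)/K^2,&K\text{ even}.\end{cases}
$$

To a positive definite matrix $M$ we associate

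$$
\tau=c-T(M),\qquad h(D)=1+\frac{\operatorname{tr}M^{-1}-|M^{-1}D|^2}{\tau},\qquad Z=\int h^{-1/2}d\mu .\tag{2}
$$

**Theorem 1.** *Let $K\ge3$, with either type of gain. Admissible densities exist if and only if $c>c_K$. For such $c$ there is a unique pair $(M,\rho)$, with $M$ invariant and positive definite and $0\le\rho<1$, such that $\tau>0$, $h>0$ $\mu$-almost everywhere, $Z<\infty$, and*

$$
\nu=Z^{-1}h^{-3/2}\mu+\rho\,\nu_{\mathcal B}\ \text{ has mass }1,\qquad M(\nu)=M,\qquad \rho h=0\text{ on }\mathcal B.\tag{3}
$$

*Let $p_*$ be the density of*

$$
D\sim Z^{-1}h^{-1/2}\mu,\qquad w\mid D\sim\mathcal N(0,1/h(D)),\qquad I\mid w,D\sim\mathcal N(wM^{-1}D,\tau\,\mathrm{Id}).\tag{4}
$$

*The supremum of $H$ over admissible densities is $H(p_*)$, and every maximizing sequence converges to $p_*$ in total variation. If $\rho=0$, then $p_*$ is the unique maximizer. If $\rho>0$, there is no maximizer. For binary gains, $\rho=0$.*

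The form (4) is the Gaussian mixture of [1], whose multipliers are $2\alpha=1+\operatorname{tr}M^{-1}/\tau$, $\beta=1/(2\tau)$ and $\gamma=M^{-1}/\tau$. The new quantity is the *condensate fraction* $\rho$. Under $p_*$ we have $\mathbb E[w^2]=1-\rho$, so $\rho$ is the part of the output variance that the mixture fails to carry.

### 3.1 Binary gains

Write $n=\sum_aD_a$. The saddle-point calculation in [1] replaces $n/K$ by $1/2$ and gives $\operatorname{Var}(w\mid D)\to1$ in our units. In fact, the fluctuations of $n$ change this variance at leading order.

**Theorem 2.** *Take binary gains and fix $c>4$. Put $h_\infty(x)=a+4x^2/(c-4)$, where $a\in(0,1)$ is the unique positive solution of*

$$
\int_{\mathbb R} h_\infty^{-3/2}e^{-x^2/2}dx=\int_{\mathbb R} h_\infty^{-1/2}e^{-x^2/2}dx.\tag{5}
$$

*As $K\to\infty$, the law of $\xi=(2n-K)/\sqrt K$ under $p_*$ converges weakly to the law with density proportional to $h_\infty^{-1/2}e^{-x^2/2}$. Moreover, $\operatorname{Var}(w\mid D)-1/h_\infty(\xi)\to0$ uniformly for bounded $\xi$.*

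Neurons are thus active in about half of the contexts, as found in [1], but the limiting output weight is a nondegenerate scale mixture of Gaussians. On balanced patterns its variance is $1/a>1$.

### 3.2 Continuous gains

Split $|D|^2$ into its parts along and orthogonal to the all-ones vector $\mathbf 1$:

$$
B=n^2/K,\qquad A=|D|^2-B.
$$

On $\mathcal B$ these take the values $B_k=k^2/K$ and $A_k=k(K-k)/K$. Set

$$
V_r=A_k-A+r^2(B_k-B),\qquad \Psi(r)=\int\Big(rB-\frac{A}{K-1}\Big)V_r^{-3/2}d\mu .
$$

**Theorem 3.** *Take continuous gains and $K\ge3$. The function $\Psi$ has exactly one zero $r_*$ in $(0,1/(K-1)]$. Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $V_{r_*}^{-3/2}\mu$, and put*

$$
\lambda_*=\frac{\langle A\rangle}{K-1},\qquad c_K^*=\frac{K-1+r_*}{K\lambda_*}+\frac{\langle V_{r_*}\rangle}{\lambda_*^2}.\tag{6}
$$

*Then $c_K^*>c_K$. We have $\rho>0$ for $c_K<c<c_K^*$, and $\rho=0$ for $c\ge c_K^*$. As $K\to\infty$, uniformly in $c\in(c_K,c_K^*]$,*

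$$
c=\frac{12}{1+2\rho}+(1+o(1))\,\frac{24K(1-\rho)}{(1+2\rho)^2}+o(1).\tag{7}
$$

*In particular $c_K^*\sim24K$, and $1-\rho\sim 3(c-4)/(8K)$ for fixed $c>4$.*

At any fixed scale $c>4$, a large number of contexts therefore puts almost all of the output variance into the condensate.

## 4 Comparison to networks that solve the task exactly

To see where the missing variance goes, we impose (1) on each individual network. Let $P_N$ be the uniform, or microcanonical, distribution on exact solutions:

$$
dP_N\propto\delta\Big(\sum_iw_iI_iD_i^T-N\,\mathrm{Id}\Big)\,\delta\Big(\sum_iw_i^2-N\Big)\prod_a\delta\Big(\sum_iI_{ia}^2-Nc\Big)\prod_idw_i\,dI_i\,d\mu(D_i).\tag{8}
$$

Equivalently, one draws independent standard Gaussian weights and uniform gains and conditions on the constraints. Appendix B gives the explicit form of (8) and shows that it is well defined for $c>c_K$ and large $N$.

Call a probability measure $\omega$ on $\mathcal B$ a *design* if $M(\omega)=M_{\mathcal B}$. If each $b\in\mathcal B$ is read as a block of $k$ contexts, this says that every pair of contexts is covered by the same total weight. Let $m_K$ be the smallest support size of a design. A design attaining it is *minimal*.

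**Theorem 4.** *Fix $K\ge3$, $c>c_K$ and either type of gain. Under $P_N$, as $N\to\infty$:*

1. *The empirical distribution of the neurons converges weakly to $p_*$, in probability.*
2. *If $\rho=0$, the largest weight in absolute value is $o(N^{1/4})$ in probability.*
3. *Suppose $\rho>0$, that is, the gains are continuous and $c<c_K^*$. Let $i_1<\dots<i_m$ be the $m=m_K$ neurons with the largest $|w_i|$. The largest absolute weight among all other neurons is $o(N^{1/4})$ in probability, and*

$$
\Big(D_{i_j},\ \frac{w_{i_j}^2}{N},\ \frac{I_{i_j}}{w_{i_j}}\Big)_{j\le m}\ \longrightarrow\ \big(b_j,\ \rho\,\omega(b_j),\ M^{-1}b_j\big)_{j\le m}\quad\text{in law}.
$$

*Here $\omega$ is a random minimal design and $b_1,\dots,b_m$ is its support in uniformly random order. Every minimal design has positive probability, proportional to (B.5).*

A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. It is *normalized* if its first row and column contain only ones.

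**Corollary 5.** *For $K\ge3$ we have $K\le m_K\le\binom K2$, and $m_K=K$ if and only if a Hadamard matrix of order $K+1$ exists. In that case, for continuous gains and $c_K<c<c_K^*$, each of the $K$ giant neurons has $w_{i_j}^2/N\to\rho/K$ in probability. The matrix*

$$
\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&(1-2D_{i_ja})_{j,a\le K}\end{pmatrix}\tag{9}
$$

*converges in law to a uniformly random normalized Hadamard matrix.*

With seven contexts, for example, exactly seven neurons condense. The sets of contexts in which they are silent are the lines of a Fano plane.

By Theorem 4, the giant neurons contribute $\rho M^{-1}M_{\mathcal B}$ to the task matrix in the limit $N\to\infty$. The diagonal entries of this matrix are their share of the response to the relevant stimulus. For large $K$ this share is $3\rho/(1+2\rho)+o(1)$ (Appendix A.6), which tends to one at fixed $c>4$.

## 5 Discussion

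For $K\ge3$, the Gaussian mixture of [1] describes typical exact solutions at all feasible scales with binary gains, and at scales $c\ge c_K^*$ with continuous gains. Below $c_K^*$ the two gain models differ qualitatively. With continuous gains, finitely many strongly dependent neurons carry part of the computation, although they are invisible in the limiting single-neuron distribution.

Several ingredients come from earlier work. Minimizing $T(M(\nu))$ is the A-optimal spring-balance weighing problem. Its solution, which gives the value $c_K$, and the optimality of Hadamard designs are classical [6, 7]. The inequality $m_K\ge K$ and its equality case follow the standard proof of Fisher's inequality. The new point is that a typical solution selects a design of minimal support, even far above the feasibility threshold.

The limit $p_*$ is a generalized entropic projection in the sense of Csiszár [8]. Léonard [9] explains the singular parts of such projections by a vanishing fraction of particles making large jumps, and similar singular parts occur in spectral estimation [10]. Our proof of Theorem 4 follows the fewest-big-jumps idea [11, 12]. In a minimal design each giant neuron costs a factor $N^{1-K}$ in probability, and configurations with more giants are negligible.

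The results have three main limits. They exclude $K=2$, where the geometric and moment estimates below fail. Theorem 4 keeps $K$ fixed as $N\to\infty$. Finally, they concern the gain-modulated linear model with the gain measures of [1]. We make no claim about gradient descent, or about nonlinear networks, whose linearization need not be accurate for giant neurons.

## References

1. L. Hruza and S. Ostojic, Balancing structure and randomness: maximum entropy networks for context-dependent computations, arXiv:2605.25607 (2026).
2. A. van Meegen and H. Sompolinsky, Coding schemes in neural networks learning classification tasks, *Nat. Commun.* 16, 3354 (2025).
3. P. Baglioni et al., Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks, arXiv:2612.35680 (2026).
4. J. Szavits-Nossan, M. R. Evans and S. N. Majumdar, Condensation transition in joint large deviations of linear statistics, *J. Phys. A* 47, 455004 (2014).
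5. K. Nam, Large deviations and localization of the microcanonical ensembles given by multiple constraints, arXiv:1809.04138.
6. M. Jacroux and W. Notz, On the optimality of spring balance weighing designs, *Ann. Statist.* 11, 970–978 (1983).
7. C.-S. Cheng, An application of the Kiefer–Wolfowitz equivalence theorem to a problem in Hadamard transform optics, *Ann. Statist.* 15, 1593–1603 (1987).
8. I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, *Ann. Probab.* 12, 768–793 (1984).
9. C. Léonard, Entropic projections and dominating points, arXiv:0711.0206.
10. A. Ringh, J. Karlsson and A. Lindquist, Multidimensional rational covariance extension with applications to spectral estimation and image compression, *SIAM J. Control Optim.* 54, 1950–1982 (2016).
11. C. Kerriou and P. Mörters, The fewest-big-jumps principle and an application to random graphs, arXiv:2206.14627.
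12. B. Das and V. Fasen-Hartmann, Aggregating heavy-tailed random vectors: from finite sums to Lévy processes, arXiv:2301.10423.
13. T. van Erven and P. Harremoës, Rényi divergence and Kullback–Leibler divergence, *IEEE Trans. Inf. Theory* 60, 3797–3820 (2014).
14. G. Bennett, Probability inequalities for the sum of independent random variables, *J. Amer. Statist. Assoc.* 57, 33–45 (1962).

## Appendix A. Maximum entropy calculation

The letters $C$ and $\kappa$ denote positive constants that may change between lines.

### A.1 Geometry of the gain cube

Let $U=\sum_aD_a(1-D_a)$. Then $0\le A=n-n^2/K-U\le K/4\le B_k$. Put $\ell=1-K/(2k+1)$. This is $2/(K+2)$ for odd $K$ and $1/(K+1)$ for even $K$, so $\ell(K-1)^2\ge8/5$.

**Lemma A.** *Let $0<r\le1/(K-1)$. On $[0,1]^K$ we have $A\le A_k$, the zero set of $V_r$ is $\mathcal B$, and*

$$
\tfrac23U\le V_r\le K/2,\qquad V_r\ge\kappa_{K,r}\operatorname{dist}(D,\mathcal B),\qquad V_r\ge(\ell-r^2)(B-B_k).\tag{A.1}
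$$

*Proof.* Consider any $r$ with $0<r^2<\ell$, which includes the stated range. At a vertex, $A+r^2B=n-(1-r^2)n^2/K$. Its increment from $n$ to $n+1$ is $1-(1-r^2)(2n+1)/K$, which is positive for $n<k$ and negative for $n\ge k$. Thus $V_r>0$ at all vertices outside $\mathcal B$.

Let $\tilde D$ have independent Bernoulli coordinates with means $D_a$. Then

$$
V_r(D)=\mathbb EV_r(\tilde D)+\big(1-(1-r^2)/K\big)U(D).
$$

This gives the zero set and $V_r\ge2U/3$. If a nearest vertex to $D$ lies in $\mathcal B$, then $U\ge\operatorname{dist}(D,\mathcal B)/2$. Otherwise $\mathbb P(\tilde D\notin\mathcal B)\ge2^{-K}$. Either case gives the distance bound.

Letting $r^2\downarrow0$ gives $A\le A_k$. Letting $r^2\uparrow\ell$ gives $V_{\sqrt\ell}\ge0$, which is the last inequality in (A.1). Finally, $V_r\le A_k+r^2B_k\le K/2$ when $r\le1/2$. ∎

For continuous gains,

$$
\sup_{K\ge3}\int(U/K)^{-5/2}d\mu<\infty.\tag{A.2}
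$$

For $K=3$ the integral is finite because $U$ vanishes linearly at the vertices and $5/2<3$. For larger $K$, write $U/K$ as an average over triples of coordinates and apply Jensen's inequality.

We also use a *reflection argument*. The map $D\mapsto\mathbf 1-D$ preserves $\mu$ and $A$ and sends $n$ to $K-n$. Of two mirror points, the one with $n>K/2$ has the larger value of $A+r^2B$. Since

$$
B-K/4=(n-K/2)+(n-K/2)^2/K,
$$

any finite measure that weights that point at least as much as its mirror image gives $B-K/4$ a nonnegative integral. The integral is positive unless the measure is carried by $\{n=K/2\}$.

An invariant positive definite $M$ has an eigenvalue $\lambda$ on $\mathbf 1^\perp$ and an eigenvalue $\lambda/r$ on $\mathbf 1$. If $M=M(\nu)$, then

$$
|M^{-1}D|^2=\frac{A+r^2B}{\lambda^2},\quad T(M)=\frac{K-1+r}{K\lambda},\quad (K-1)\lambda=\int A\,d\nu,\quad \frac\lambda r=\int B\,d\nu.\tag{A.3}
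$$

### A.2 Lower bound on the weight scale

For positive definite $S$ and $M$,

$$
\operatorname{tr}S^{-1}=\operatorname{tr}M^{-1}-\operatorname{tr}M^{-2}(S-M)+\operatorname{tr}\big[M^{-1}(S-M)S^{-1}(S-M)M^{-1}\big].\tag{A.4}
$$

For $M_{\mathcal B}$, (A.3) gives the stated value of $c_K$ and $r=A_k/((K-1)B_k)\le1/(K-1)$. By Lemma A, $|M_{\mathcal B}^{-1}D|^2$ is maximal on $\mathcal B$. Averaging over $\nu_{\mathcal B}$ shows that the maximum is $\operatorname{tr}M_{\mathcal B}^{-1}$. Hence (A.4) with $M=M_{\mathcal B}$ gives $T(S)\ge c_K$ for every invertible $S=M(\nu)$, as in [7].

Let $p$ be admissible. Since $\mathbb Ew^2=1$, the matrix $S=\mathbb E[w^2DD^T]$ has the form $M(\nu)$. It is invertible because $\mathbb E[I(wD)^T]=\mathrm{Id}$. As $p$ is a density,

$$
0<\mathbb E|I-wS^{-1}D|^2=K(c-T(S)).
$$

Therefore $c>c_K$.

### A.3 Proof of Theorem 1

**Existence.** Let $c>c_K$. For a probability measure $\nu$ on $\mathcal D$, let $f$ be the density of its absolutely continuous part, and set

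$$
W(\nu)=\int f^{1/3}d\mu\le1,\qquad \Phi_c(\nu)=-\tfrac32\log W(\nu)-\tfrac K2\log\big(c-T(M(\nu))\big).
$$

We put $\Phi_c=+\infty$ where this is undefined. The first term is the Rényi divergence of order $1/3$ of $\nu$ from $\mu$. On a Polish space this divergence is lower semicontinuous under weak convergence [13, Theorem 19].

Thus $\Phi_c$ is lower semicontinuous on a compact set. It is convex and invariant, and it is finite at $(1-\epsilon)\nu_{\mathcal B}+\epsilon\mu$ for small $\epsilon>0$. It therefore has an invariant minimizer $\nu$. Let $M=M(\nu)$ and define $h$ by (2), so that $\int h\,d\nu=1$.

For a bounded probability density $f'$, monotone convergence gives the right derivative

$$
\frac{d}{d\epsilon}\Phi_c\big((1-\epsilon)\nu+\epsilon f'\mu\big)\Big|_{0+}=\frac12\int\Big(h-\frac{f^{-2/3}}W\Big)f'\,d\mu\ge0 .
$$

Hence $h\ge f^{-2/3}/W$ and $f>0$ almost everywhere, and $h\ge0$ on $\mathcal D$ by continuity. Now

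$$
1=\int h\,d\nu\ge\int hf\,d\mu\ge W^{-1}\int f^{1/3}d\mu=1.
$$

Equality shows that $f=(Wh)^{-3/2}$ and that the singular part of $\nu$ is carried by $\{h=0\}$. Substituting in the definition of $W$ gives $Z=W^{3/2}$, so $f=h^{-3/2}/Z$.

Since $h\ge0$ is strictly decreasing in $A+r^2B$, its zeros have $n\ge K/2$, and the reflection argument applies to $\nu$. So $\int B\,d\nu\ge K/4\ge\int A\,d\nu$, and (A.3) gives $r\le1/(K-1)$. Writing $h_0\ge0$ for the value of $h$ on $\mathcal B$, we have

$$
h=h_0+\frac{V_r}{\tau\lambda^2}.\tag{A.5}
$$

By Lemma A and invariance, the singular part is $\rho\nu_{\mathcal B}$, with $\rho h_0=0$. This proves (3). For binary gains there is no singular part, so $\rho=0$ and $h_0>0$.

**Optimality and uniqueness.** Let $(M,\rho)$ be any solution of (3). Up to an additive constant,

$$
-\log p_*=\frac{w^2}2\Big(1+\frac{\operatorname{tr}M^{-1}}\tau\Big)+\frac{|I|^2}{2\tau}-\frac{wI^TM^{-1}D}{\tau}.
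$$

The right side has mean $(K+1)/2$ under $p_*$ by (4), and under every admissible $p$ by (1). Consequently

$$
H(p)=H(p_*)-\mathrm{KL}(p\,\|\,p_*),\qquad H(p_*)=\tfrac{K+1}2\log(2\pi e)-\Phi_c(\nu).\tag{A.6}
$$

In (3), replace $\nu_{\mathcal B}$ by invariant measures with bounded densities that converge weakly to it. This gives $\nu_j=f_j\mu$ with $W_j:=W(\nu_j)\ge W(\nu)$ and $M_j:=M(\nu_j)\to M$. For large $j$, let $p_j$ be the density of

$$
D\sim \frac{f_j^{1/3}}{W_j}\mu,\quad w\mid D\sim\mathcal N(0,W_jf_j^{2/3}),\quad I\mid w,D\sim\mathcal N\big(wM_j^{-1}D,(c-T(M_j))\mathrm{Id}\big).
$$

Under $p_j$ we have $\mathbb Ew^2=1$ and $\mathbb E[w^2DD^T]=M_j$. Since $(M_j^{-1})_{aa}=T(M_j)$, the density $p_j$ is admissible. Its entropy is $\frac{K+1}2\log(2\pi e)-\Phi_c(\nu_j)$, so $\liminf H(p_j)\ge H(p_*)$.

Thus the supremum is $H(p_*)$. By (A.6) and Pinsker's inequality, every maximizing sequence converges to $p_*$ in total variation. This determines $p_*$, and hence $(M,\rho)$, uniquely. Finally, $p_*$ is admissible exactly when $\rho=0$. ∎

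The proof also shows that the invariant minimizer of $\Phi_c$ is unique. Let $\sigma_D^2$ be the variance of one gain under $\mu$, equal to $1/4$ or $1/12$. Comparing $\Phi_c(\nu)$ with $\Phi_c(\mu)$ and using $W\le1$ gives

$$
c_K\le T(M)\le T(M(\mu))<\sigma_D^{-2}\qquad\text{when }c>\sigma_D^{-2}.\tag{A.7}
$$

### A.4 Proof of Theorem 2

By (A.7), $T(M)\to4$. Thus $\tau\to c-4$ and $\lambda\to1/4$. On vertices, $A=(K-\xi^2)/4$, so $V_r=\xi^2/4+O(1/K)$ uniformly. Equation (A.5) becomes

$$
h=h_0+(1+o(1))\frac{4\xi^2}{c-4}+O(1/K).
$$

Under $\mu$, the variable $\xi$ is asymptotically standard normal. We have $h_0\le\int h\,d\nu=1$ and

$$
\int h^{-3/2}d\mu=\int h^{-1/2}d\mu=W^{3/2}\le1.
$$

If $h_0\to0$ along a subsequence, Fatou's lemma would make the first integral diverge, since $|x|^{-3}$ is not integrable at zero. So every limit point $a$ of $h_0$ is positive, and it satisfies (5) by bounded convergence.

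Let $J_p$ be the Gaussian average of $h_\infty^{-p/2}$. The derivative of $J_3/J_1$ in $a$ is $(J_3^2-3J_1J_5)/(2J_1^2)$, which is negative by Cauchy–Schwarz. Hence the root is unique. It is less than one because $J_3/J_1<1/a$. Therefore $h_0\to a$, and both conclusions follow from (4). ∎

### A.5 Uniqueness of the transition

In the rest of this appendix the gains are continuous.

**Lemma B.** *The function $\Psi$ is strictly increasing on $(0,1/(K-1)]$.*

*Proof.* Put $t=(K-1)r\le1$. By (A.1) and (A.2) we may differentiate under the integral:

$$
\Psi'(r)=\int\Big[B-\frac{3r^2(B-A/t)(B_k-B)}{V_r}\Big]V_r^{-3/2}d\mu .
$$

The reflection argument gives $\int(B-K/4)V_r^{-3/2}d\mu>0$. It therefore suffices to prove the pointwise bound

$$
3r^2(B-A/t)(B_k-B)\le\tfrac K4V_r.\tag{A.8}
$$

Suppose first that $B>B_k$. Since $A\le K/4\le B$, the left side is at most

$$
\frac K4\,\frac{3t(1-t)}{(K-1)^2}\,(B-B_k).
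$$

We have $3t(1-t)+t^2\le9/8<\ell(K-1)^2$, so (A.8) follows from the last inequality in (A.1).

Now suppose that $x=B_k-B\ge0$. Put $\Delta=A_k-A\in[0,K/4]$ and $d=B_k-A_k-K/12$. Using $B-A/t\le B-A$, $V_r=\Delta+r^2x$ and $r^2\le1/4$, it is enough to show

$$
x(d-x+\Delta)\le K\Delta/3.\tag{A.9}
$$

Here $d<0$ for even $K$, and $d<1/2$ for odd $K$. If $K$ is even or $x\ge1$, the left side is at most $x(\Delta-x/2)\le\Delta^2/2\le K\Delta/8$.

There remains the case of odd $K$ and $x<1$. Then $n=k-\theta$ with $0\le\theta<1$. The number $U$ is the variance of the integer-valued variable $\sum_a\tilde D_a$, whose mean is $n$. Hence $U\ge\theta(1-\theta)$, and

$$
\Delta=U-\frac{\theta(1-\theta)}K\ge\frac{K-1}K\theta(1-\theta).
$$

Also $x=\theta(K+1-\theta)/K$ lies between $\theta$ and $\theta(K+1)/K$. It follows that $x(1-x)\le2\Delta$, and so

$$
x(d-x)\le\tfrac12x(1-x)^2\le(1-x)\Delta.
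$$

The left side of (A.9) is therefore at most $\Delta$. ∎

### A.6 Proof of Theorem 3

**Continuity in $c$.** Suppose $c_j\to c>c_K$. The function $\Phi_c(\nu)$ is jointly lower semicontinuous, and it is continuous in $c$ where finite. So every weak limit point of the invariant minimizers at $c_j$ minimizes $\Phi_c$. By uniqueness, $M$ and $h$ depend continuously on $c$. By (A.1), (A.2) and dominated convergence, so does $\rho=1-\int h^{-3/2}d\mu/Z$.

**The two ends.** Put $\bar h=h_0+K/(6\tau\lambda^2)$. By (A.5), $h/\bar h$ is a convex combination of $1$ and $6V_r/K$. Thus

$$
\frac{4U}K\le\frac h{\bar h}\le3,\qquad 1-\rho=\frac1{\bar h}\,\frac{\int(h/\bar h)^{-3/2}d\mu}{\int(h/\bar h)^{-1/2}d\mu}.\tag{A.10}
$$

By (A.2), $1-\rho\le C\tau\le C(c-c_K)$. Hence $\rho>0$ near $c_K$. As $c\to\infty$, (A.7) keeps $M^{-1}$ bounded, so $h\to1$ uniformly and eventually $h_0>0$.

**The critical point.** The sets $\{c:\rho>0\}$ and $\{c:h_0>0\}$ are open, disjoint and nonempty. By connectedness, some $c>c_K$ has $\rho=h_0=0$.

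At any such $c$ we have $\nu\propto V_r^{-3/2}\mu$, so (A.3) gives $\Psi(r)=0$. Lemma B determines $r=r_*$, and hence $\lambda=\lambda_*$. The identity $\int h\,d\nu=1$ gives $\tau=\langle V_{r_*}\rangle/\lambda_*^2$. This value of $c=T(M)+\tau$ is therefore unique and equals (6). The two open sets must be $(c_K,c_K^*)$ and $(c_K^*,\infty)$.

**Large $K$.** Under $\mu$, $A/K\to1/12$ in probability. Also $A_k/K\to1/4$ and $r^2|B_k-B|/K\le(K-1)^{-2}$. Hence $h/\bar h\to1$ in probability, uniformly in $c$. Equations (A.2) and (A.10) give uniform integrability of $(h/\bar h)^{-3/2}$. Therefore, uniformly in $c$,

$$
1-\rho=\frac{1+o(1)}{\bar h},\qquad \lambda=\frac{1-\rho}{12}+\frac\rho4+o(1)=\frac{1+2\rho}{12}+o(1).
$$

For $c\le c_K^*$ we have $h_0=0$, so $\tau=(1+o(1))K(1-\rho)/(6\lambda^2)$. Adding $T(M)=1/\lambda+o(1)$ gives (7). Setting $\rho=0$ gives $c_K^*\sim24K$. For fixed $c>4$, (7) forces $\rho\to1$ and then gives the stated rate. ∎

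The diagonal entries of $\rho M^{-1}M_{\mathcal B}$ equal $\rho(A_k+rB_k)/(K\lambda)=3\rho/(1+2\rho)+o(1)$, as used in Section 4.

## Appendix B. Exact solutions at large width

Here $K$ and $c$ are fixed, and constants do not depend on $N$.

### B.1 Integrating out the input weights

Let $X$ be the $N\times K$ matrix with rows $w_iD_i^T$, and let $\hat M=X^TX/N$. The constraints on the $a$-th column of input weights are $X^TI_{\cdot a}=Ne_a$ and $|I_{\cdot a}|^2=Nc$. They define a sphere in an affine space of dimension $N-K$, with centre $X\hat M^{-1}e_a$ and squared radius $N(c-(\hat M^{-1})_{aa})$.

Put

$$
\Omega=\{S:\ 0\prec S\prec2K\,\mathrm{Id},\ (S^{-1})_{aa}<c\text{ for all }a\},\qquad F(S)=-\tfrac12\sum_a\log\big(c-(S^{-1})_{aa}\big).
$$

The set $\Omega$ is an open neighbourhood of $M$. Its upper bound is no restriction, since $\operatorname{tr}\hat M\le K$. Integrating (8) over $I$ shows that $(w,D)$ has density proportional to

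$$
1_\Omega(\hat M)\det(\hat M)^{-K/2}e^{-(N-K-2)F(\hat M)}\tag{B.1}
$$

with respect to the uniform measure on $\{|w|^2=N\}$ times $\mu^{\otimes N}$. Given $(w,D)$, the input weights can be generated as

$$
I_{\cdot a}=X\hat M^{-1}e_a+\sqrt{N\big(c-(\hat M^{-1})_{aa}\big)}\ \frac{\xi_{\cdot a}-\Pi\xi_{\cdot a}}{|\xi_{\cdot a}-\Pi\xi_{\cdot a}|}.\tag{B.2}
$$

Here the $\xi_{ia}$ are independent standard Gaussians and $\Pi$ is the orthogonal projection onto the range of $X$. Equations (B.1) and (B.2) are the precise meaning of (8).

### B.2 Comparison with independent neurons

Let $q$ be the $(w,D)$-marginal of $p_*$, and let $(g_i,D_i)$ be independent with law $q$. In what follows, $\mathbb E$ refers to this product law. Put

$$
y(D)=(1,DD^T),\qquad Y_i=g_i^2y(D_i),\qquad v=\rho\,(1,M_{\mathcal B}).
$$

These are vectors in $\mathbb R\times\mathrm{Sym}_K$. By (3), $\mathbb EY_1=(1,M)-v$. Moreover, $\mathbb Eg_1^4=3Z^{-1}\int h^{-5/2}d\mu<\infty$. This follows from (A.1), (A.2) and (A.5) for continuous gains, and from $h_0>0$ for binary gains.

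Set $s=|g|^2/N$ and $w=g/\sqrt s$, and define

$$
\zeta=N^{-1/2}\Big(\sum_iY_i-N(1,M)\Big)=\sqrt N\,(s-1,\ s\hat M-M).
$$

**Lemma C.** *For large $N$ there are functions $G_N\ge0$ such that the law of $(w,D)$ under $G_N(\zeta)\,q^{\otimes N}$ is proportional to (B.1), and*

$$
G_N(z)\le Ce^{-\kappa|z|^2},\qquad G_N(z)\to C_0e^{-\mathcal Q(z)}\ \text{ locally uniformly}.\tag{B.3}
$$

*Here $C_0>0$ and $\mathcal Q$ is an invariant positive definite quadratic form.*

*Proof.* Let $\Lambda(S)=\operatorname{tr}M^{-2}(S-M)/(2\tau)$ and $R(S)=F(S)-F(M)+\Lambda(S)$. Since $(M^{-1})_{aa}=T(M)$, both $R$ and its gradient vanish at $M$. Convexity of $-\log$ gives $F(S)-F(M)\ge(\operatorname{tr}S^{-1}-\operatorname{tr}M^{-1})/(2\tau)$. By (A.4), $R(S)\ge\kappa\|S-M\|^2$ on $\Omega$.

The function $\chi(S)=\det(S)^{-K/2}e^{-(K+2)\Lambda(S)}$ is bounded on $\Omega$, because $\operatorname{tr}S^{-1}<Kc$ there. For a constant $L$ and $s>0$, define

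$$
G_N=1_\Omega(\hat M)\,\chi(\hat M)\exp\big\{-(N-K-2)R(\hat M)-N(s-1)\Lambda(\hat M)-LN(s-1)^2\big\},
$$

and put $G_N=0$ for $s\le0$.

We have $\sum_ih(D_i)w_i^2=N(1-2\Lambda(\hat M))$. In the coordinates $(s,w,D)$, the density of $q^{\otimes N}$ is therefore proportional to $s^{N/2-1}e^{-Ns/2+Ns\Lambda(\hat M)}$. Multiplying by $G_N$ gives (B.1) times a function of $s$ alone.

For $L$ large enough and $N\ge2K+4$, the exponent in $G_N$ is at most $-\kappa N(\|\hat M-M\|^2+(s-1)^2)$. This gives the bound in (B.3). Taylor expansion at $(s,\hat M)=(1,M)$ gives the limit. ∎

Write $\tilde P_N=G_Nq^{\otimes N}/\mathbb EG_N$. If $\rho=0$, then $\zeta$ obeys the central limit theorem, so $\mathbb EG_N$ has a positive limit. In that case $\tilde P_N\le Cq^{\otimes N}$.

### B.3 Counting the giant neurons

Assume $\rho>0$, so that $h$ vanishes on $\mathcal B$ and $h\ge\kappa\operatorname{dist}(\cdot,\mathcal B)$. Put $m=m_K$ and $\eta_N=N^{-m(K-1)}$. Call an event $\mathcal E$ *negligible* if $\mathbb E[G_N1_{\mathcal E}]=o(\eta_N)$.

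A set $E\subseteq\mathcal B$ carries a design exactly when $v$ lies in the cone generated by $\{y(b):b\in E\}$. By Carathéodory's theorem for cones, $E$ then has a subset that carries a design and whose vectors $y(b)$ are linearly independent. This subset has at least $m$ elements. In particular, a minimal design has independent vectors $y(b)$ and is determined by its support.

There are finitely many of these cones, and all are closed. Choose $\epsilon>0$ so that each cone not containing $v$ is at distance more than $3\epsilon$ from it. Call neuron $i$ *giant* if $g_i^2>\delta N$. For sufficiently small $\delta>0$, the following three events are negligible.

1. *$|\zeta|>\epsilon\sqrt N$.* This follows from (B.3).

2. *Some giant has $\operatorname{dist}(D_i,\mathcal B)>N^{-1/2}$.* Conditioning on $D_i$ and using the Gaussian tail bound gives probability at most $2Ne^{-\kappa\delta\sqrt N/2}$.

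3. *$|N^{-1}\sum_{i\text{ not giant}}Y_i-\mathbb EY_1|>\epsilon$.* For independent centred variables bounded in absolute value by $b$, with total variance at most $\mathsf v$, Bennett's inequality [14] bounds the probability that their sum exceeds $x$ by $(e\mathsf v/(bx))^{x/b}$. Apply it to each centred coordinate of $\pm Y_i1\{g_i^2\le\delta N\}$, with $b=\delta N$, $\mathsf v=CN$ and $x=\epsilon'N$. Here $\epsilon'$ depends only on $\epsilon$ and $K$. The truncated means converge to $\mathbb EY_1$, so the event has probability $O(N^{-\epsilon'/\delta})$.

Fix $\delta$ with $\epsilon'/\delta>m(K-1)$ and with $\delta<\rho\,\omega(b)$ for every atom $b$ of every minimal design $\omega$.

Outside these three events, $N^{-1}\sum_{i\text{ giant}}Y_i$ is within $2\epsilon$ of $v$. Its first coordinate is then bounded, so rounding the giants' gains to $\mathcal B$ changes it by $O(N^{-1/2})$. For large $N$, the rounded gains therefore carry a design. In particular, $m$ of them have linearly independent vectors $y(b)$.

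Fix $b_1,\dots,b_m\in\mathcal B$ with independent $y(b_j)$. Let $\mathcal A_b$ be the event that, for each $j\le m$, neuron $j$ is giant and $|D_j-b_j|\le N^{-1/2}$. We claim that

$$
\mathbb E\big[G_N1_{\mathcal A_b}\,\big|\,(g_i,D_i)_{i>m}\big]\le CN^{-mK},\tag{B.4}
$$

uniformly in the conditioning. The pair $(u,D)=(g^2,D)$ has density proportional to $u^{-1/2}e^{-uh(D)/2}$. For $u>\delta N$ this is at most $(\delta N)^{-1/2}e^{-\delta Nh(D)/2}$. On $\mathcal A_b$ and for large $N$, the vectors $y(D_j)$ are uniformly linearly independent. So, for every $z$,

$$
\int_{\mathbb R^m}\exp\Big(-\frac\kappa N\Big|\sum_ju_jy(D_j)-z\Big|^2\Big)du\le CN^{m/2}.
$$

Finally, $\int e^{-\delta Nh/2}d\mu\le CN^{-K}$ by the distance bound on $h$. Together with (B.3), these estimates give (B.4).

There are at most $N^m$ choices for the indices of these $m$ giants. The probability that one of the other neurons is giant is at most $N\,\mathbb Eg_1^4/(\delta N)^2=O(1/N)$. By (B.4), having more than $m$ giants is negligible.

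For a minimal design $\omega$, let $\mathcal E_\omega$ be the event that there are exactly $m$ giants, with one gain vector within $N^{-1/2}$ of each atom of $\omega$. These events are disjoint for large $N$. We have shown that the complement of their union is negligible.

### B.4 Probability of each design

Let $\omega$ have atoms $b_j$ and weights $\omega_j$. By exchangeability and the preceding estimate,

$$
\mathbb E[G_N1_{\mathcal E_\omega}]=N^m\,\mathbb E[G_N1_{\mathcal A_b}]+o(\eta_N).
$$

The vector $\Gamma_N=N^{-1/2}(\sum_{i>m}Y_i-N\mathbb EY_1)$ converges in law to an invariant centred Gaussian vector $\Gamma$. It is independent of the first $m$ neurons, and by Skorokhod's representation we may assume that it converges almost surely.

Substitute $u_j=N\rho\omega_j+\sqrt N\,t_j$ and $D_j=b_j+x_j/N$, where $x_j$ lies in the inward orthant at $b_j$. Then

$$
\zeta=\Gamma_N+\sum_jt_jy(D_j)+\rho\sqrt N\sum_j\omega_j\big(y(D_j)-y(b_j)\big).
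$$

The last term is bounded on $\mathcal A_b$ and tends to zero for fixed $x$. The indicator of $\mathcal A_b$ tends to one, because $\delta<\rho\omega_j$. The density of $(t_j,x_j)$, multiplied by $N^K$, tends to

$$
Z^{-1}(2\pi\rho\omega_j)^{-1/2}\exp\big(-\tfrac12\rho\omega_j\,\nabla h(b_j)\cdot x_j\big).
$$

On $\mathcal A_b$ this rescaled density is at most $Ce^{-\kappa|x_j|}$. Along a convergent sequence $\Gamma_N$, we also have $G_N\le Ce^{-\kappa|t|^2}$ there.

Apply dominated convergence in $(t,x)$. Then average over $\Gamma_N$, using (B.4) for bounded convergence. The integral of the exponential over $x_j$ is a constant times $\omega_j^{-K}$, with the same constant at every vertex of $\mathcal B$. Hence

$$
\frac{\mathbb E[G_N1_{\mathcal E_\omega}]}{\eta_N}\to C_1\prod_j\omega_j^{-K-1/2}\int_{\mathbb R^m}\mathbb E\,e^{-\mathcal Q(\Gamma+\sum_jt_jy(b_j))}dt,
$$

where $C_1>0$ does not depend on $\omega$.

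The Gaussian convolution $z\mapsto\mathbb Ee^{-\mathcal Q(\Gamma+z)}$ is proportional to $e^{-(z,z)_*}$ for an invariant inner product $(\cdot,\cdot)_*$. Two pairs in $\mathcal B$ with the same overlap are related by a permutation. So $(y(b),y(b'))_*=\psi(b\cdot b')$ for a function $\psi$ depending only on $K$ and $c$. The limit is therefore a common positive constant times

$$
\prod_j\omega_j^{-K-1/2}\ \Big(\det\big[\psi(b_i\cdot b_j)\big]_{i,j\le m}\Big)^{-1/2}.\tag{B.5}
$$

This number is positive and finite. It follows that $\mathbb EG_N\asymp\eta_N$, that $\tilde P_N(\bigcup_\omega\mathcal E_\omega)\to1$, and that the limiting probabilities are proportional to (B.5).

### B.5 Proof of Theorem 4

Suppose $\rho>0$. Sum (B.4) over the indices of the giants and divide by $\mathbb EG_N\asymp\eta_N$. On $\bigcup_\omega\mathcal E_\omega$, the law of the other neurons is then at most $Cq^{\otimes(N-m)}$. If $\rho=0$, Section B.2 gives the same bound with $m=0$.

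These remaining neurons therefore inherit every property that holds with probability tending to one for independent samples from $q$. Their empirical law converges to $q$, and the average of their $Y_i$ converges to $\mathbb EY_1$. Their largest $|g_i|$ is $o(N^{1/4})$ in probability, since $\mathbb Eg_1^4<\infty$.

By (B.3) and the polynomial lower bound on $\mathbb EG_N$, we have $\zeta/\sqrt N\to0$ in probability under $\tilde P_N$. Thus $s\to1$ and $\hat M\to M$. When $\rho>0$, we also get $N^{-1}\sum_{i\text{ giant}}Y_i\to v$. On $\mathcal E_\omega$, linear independence gives $w_i^2/N\to\rho\omega_j$ for the giant near $b_j$. The order of the giants is uniform by exchangeability.

It remains to treat the input weights. In (B.2), $\mathbb E|\Pi\xi_{\cdot a}|^2=K$ and $|\xi_{\cdot a}|^2/N\to1$. Hence

$$
I_i=w_iM^{-1}D_i+\sqrt\tau\,\xi_i+\varepsilon_i,\qquad |\varepsilon_i|\le o_P(1)\big(|w_i|+|\xi_i|\big)+e_i,\qquad\sum_ie_i^2=O_P(1),
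$$

where the $o_P(1)$ factor is the same for all $i$. In particular, $N^{-1}\sum_i|\varepsilon_i|^2\to0$ in probability. The $\xi_i$ are independent of $(w,D)$, so the empirical law of $(w_i,I_i,D_i)$ converges to (4).

Since $\max_i|\xi_i|=O_P(\sqrt{\log N})$, the input weights of the remaining neurons are $o_P(N^{1/4})$ uniformly. For a giant near $b_j$, the same formula gives $I_i/w_i\to M^{-1}b_j$. ∎

### B.6 Proof of Corollary 5

For $b\in\mathcal B$ we have $\sum_{a'\ne a}b_ab_{a'}=(k-1)b_a$ and $\sum_ab_a=k$. So $y(b)$ is a linear function of the off-diagonal entries of $bb^T$. Linear independence gives $m_K\le\binom K2$. Since $M_{\mathcal B}$ has rank $K$, we also have $m_K\ge K$.

Suppose a design has exactly $K$ atoms, and let $S$ be the square matrix with these atoms as rows. From $S^T\operatorname{diag}(\omega)S=M_{\mathcal B}$ we get $SM_{\mathcal B}^{-1}S^T=\operatorname{diag}(\omega)^{-1}$. Written entrywise,

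$$
1+\frac{K-1}{A_k}\,(b_i\cdot b_j-B_k)=\frac{\delta_{ij}}{\omega_i}.
$$

Therefore $\omega_i=1/K$, and $b_i\cdot b_j=k(k-1)/(K-1)$ for $i\ne j$.

If $K=2k$, this overlap is not an integer, because $2k-1\ge3$ is coprime to $k(k-1)$. So $K$ is odd and all overlaps equal $(K+1)/4$. The vectors $(1,\mathbf 1)$ and $(1,\mathbf 1-2b_j)$ are then pairwise orthogonal, and they form a normalized Hadamard matrix.

Conversely, take a normalized Hadamard matrix of order $K+1$. Every row and column other than the first has $k$ minus signs, and any two such columns share $k/2$ of them. The indicator matrix $S$ of the minus signs in the lower right block satisfies $S^TS=KM_{\mathcal B}$. Its rows, with equal weights, form a design.

Thus, when $m_K=K$, the map (9) is a bijection from ordered minimal designs to normalized Hadamard matrices. All of these designs have the same weights and the same overlaps, so (B.5) has the same value for each. The conclusion follows from Theorem 4. ∎
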